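# Tiles Suffice: Blockwise Muon Matches Every Tensorization and Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor extensions of Muon rearrange or mix gradient entries before orthogonalizing them, and it is open which tensorization and transform to use. We study the class of all such methods: apply any linear map into matrices of any size, take the polar factor, and map back. For a multi-head projection, we prove that this class reduces to three block sizes. After averaging over the gauge symmetries of attention, the dual norm of every such method is within a polylogarithmic factor of a weighted maximum of norms of untransformed blockwise Muon. As a consequence, one blockwise optimizer with line search matches the nonconvex convergence guarantees of all these methods at once, up to logarithms, whenever their smoothness constants hold in every gauge. We also show that the DFT, DCT and DST erase the head structure up to a constant factor. For native tensors under a spectral-norm constraint, no linear construction beats the best unfolding, on average over rotations, by more than a factor depending only on the order.

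## 1 Introduction

Muon replaces a matrix gradient by its polar factor (Jordan et al., 2024). Much subsequent work changes the matrix that is orthogonalized. Some methods cut it into blocks or head groups (Boreiko et al., 2025; Khaled et al., 2026; H. Zhang et al., 2026). Others unfold a tensor (R. Zhang et al., 2026; Bogachev et al., 2026) or use a t-SVD (Li et al., 2026; Tang et al., 2026).

The t-Muon optimizer of Li et al. (2026) mixes the slices of a gradient tensor with a transform $M$. Its convergence bound has the same form for every $M$, yet the identity transform wins the main experiments. The authors leave the choice of tensorization and transform as an open design problem. Their experiments cover four transforms, so a learned or more elaborate construction could still be far better.

We show that, in terms of convergence guarantees, it cannot be better by more than logarithmic factors. Attention does not fix a basis within a head or an order of the heads. A nuclear norm, averaged over these choices, retains very little of the linear map that defines it.

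**Contributions.**

- We prove that every linear tensorization and transform is equivalent, after gauge averaging, to a weighted choice among polylogarithmically many tilings (Theorem 1). The loss is polylogarithmic in the parameter dimensions and independent of the size of the transform.
- We give one optimizer, built from ordinary Muon steps on tiles, that matches the guarantees of all these methods (Theorem 2). It never estimates a transform.
- We locate the DFT, DCT and DST in this picture up to a constant factor (Proposition 1).
- We prove that unfoldings are optimal, up to a constant, among linear surrogates for tensor spectral descent (Theorem 3).

## 2 Background

### 2.1 Muon and Its Tensor Extensions

Let $\mathbb V=\mathbb R^{m\times n\times K}$. The slices $G_1,\dots,G_K$ of $G\in\mathbb V$ are the heads of an attention projection, and $\operatorname{stack}(G)$ is the $Km\times n$ projection matrix. Complex matrices carry the inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. The map $\operatorname{Orth}$ replaces nonzero singular values by one.

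**Definition 1 (Lifted Muon).** A *lift* is a real-linear map $\Phi$ from $\mathbb V$ to real or complex matrices of any size. Its dual seminorm and its update direction are

$$N_\Phi(G)=\|\Phi G\|_{\rm nuc},\qquad \operatorname{Orth}_\Phi(G)=\Phi^*\operatorname{Orth}(\Phi G).$$

This direction maximizes $\langle G,D\rangle$ over $\mathcal B_\Phi=\{\Phi^*Y:\|Y\|_{\rm spec}\le1\}$, and the maximum is $N_\Phi(G)$. It therefore defines steepest descent in the sense of Bernstein and Newhouse (2024).

For t-Muon, $\Phi G$ is block diagonal with blocks $\sum_hM_{kh}G_h$. Definition 1 also covers fixed unfoldings, head groupings, optimized transforms (Newman and Keegan, 2024), SVDs over $*$-algebras (Hoyos and Kileel, 2026), sign descent in any basis, and nonorthogonal or overcomplete transforms.

### 2.2 Gauge Symmetry of Attention

**Definition 2 (Gauge Average).** The gauge group $\Gamma$ acts on $\mathbb V$ by

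$$(\gamma G)_{\pi(h)}=Q_hG_hR^\top,\qquad Q_h\in O(m),\quad R\in O(n),\quad \pi\in S_K .$$

For Haar-distributed $\gamma$, put $\bar N_\Phi(G)=\mathbb E\,N_\Phi(\gamma G)$.

These operations can be undone in the other weights of a Transformer. The output projection absorbs a rotation of a value head. Without rotary embeddings, the key head absorbs a rotation of a query head. Heads can be permuted, and the residual stream can be rotated once RMSNorm gains are folded into the weights (Ashkboos et al., 2024).

Lau and Su (2026) and Singh (2026) study optimizers that commute with such symmetries, and Artemev et al. (2026) use symmetries to approximate curvature. Our question is how much a method can gain when it is allowed to break them.

### 2.3 Noncommutative Khintchine Inequalities

Our main tool is a version of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991), whose multi-index form is due to Haagerup and Pisier (1993). We prove the version we need by adapting the truncation argument of Haagerup and Musat (2007).

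Averaging over symmetries to describe subspaces is classical. Kwapień and Schütt (1985) treat symmetric subspaces of $L_1$, and Junge and Xu (2008) treat noncommutative $L_p$ for $p\ge2$. Our decomposition step follows the pattern of the fundamental lemma of interpolation theory (Bergh and Löfström, 1976).

## 3 Tile Muon

### 3.1 Tile Muon Updates

**Definition 3 (Tiling).** A shape $\tau=(p,a,b)$ consists of powers of two with $p\le K$, $a\le m$ and $b\le n$. Cut $G$ into consecutive tiles of $p$ heads, $a$ rows and $b$ columns, and discard incomplete tiles. Stack each tile as a $pa\times b$ matrix. The lift $\Phi_\tau$ places these matrices on a block diagonal.

We abbreviate $N_\tau=N_{\Phi_\tau}$ and $\operatorname{Orth}_\tau=\operatorname{Orth}_{\Phi_\tau}$. A tiling never adds entries together. When the dimensions are powers of two, $(K,m,n)$ is Muon, $(1,m,n)$ is head-wise Muon, and $(p,m,n)$ is Group Muon.

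Put $\ell=\lceil\log_2\max(mK,n,2)\rceil$. There are at most $(\ell+1)^3$ shapes.

**Algorithm 1 (Tile Muon).** For $t=0,\dots,T-1$:

1. Let $G_t$ be the mean of $B$ independent stochastic gradients at $W_t$.
2. Draw a fresh Haar element $\gamma\in\Gamma$. For each shape, set $D_\tau=\gamma^{-1}\operatorname{Orth}_\tau(\gamma G_t)$.
3. Apply one of the following rules.
   - *Search rule.* Perform an exact line search along each $-D_\tau$, and let $W_{t+1}$ be the best point found.
   - *Table rule.* Given step sizes $\eta_\tau$, choose $\tau$ to maximize $\eta_\tau\langle G_t,D_\tau\rangle$, and set $W_{t+1}=W_t-\eta_\tau D_\tau$.

For the shape $(p,m,n)$, Step 2 is the random head grouping of H. Zhang et al. (2026).

### 3.2 Universality of Tilings

**Theorem 1 (Every Lift Reduces to Tilings).** *Let $\Phi$ be any lift, and let $\lambda_\tau$ be the largest number such that $\lambda_\tau N_\tau\le\bar N_\Phi$ on $\mathbb V$. Then, for every $G$,*

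$$\max_\tau\lambda_\tau\bar N_\tau(G)\;\le\;\bar N_\Phi(G)\;\le\;C_0\,\ell^4\max_\tau\lambda_\tau\bar N_\tau(G),$$

*where $C_0=10^5$ is independent of $m$, $n$, $K$ and $\Phi$.*

The proof is in Appendix B. We first show that every averaged lift is controlled by four norms: the Frobenius and spectral norms, each taken per head and on the whole projection. We then split $G$ into at most $\ell^3$ pieces, each adapted to one intersection of the four norm balls. Finally, we realize each such intersection by a tiling.

### 3.3 Convergence Guarantee

Let $f:\mathbb V\to\mathbb R$ be differentiable with $f\ge f^\star$, and put $\Delta_0=f(W_0)-f^\star$. Let $\Phi$ be injective, so that $\mathcal B_\Phi$ is the unit ball of a norm.

**Assumption 1 (Smoothness in Every Gauge).** For each $\gamma\in\Gamma$, the function $f\circ\gamma$ is $\beta$-smooth in that norm.

**Assumption 2 (Stochastic Gradient).** The stochastic gradient is unbiased and has Frobenius variance at most $\sigma^2$.

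**Assumption 3 (Norm Equivalence).** $N_\Phi(G)\le\rho\|G\|_F$ for every $G$.

These are the assumptions of Li et al. (2026), except that $\beta$ must hold in every gauge. The functions $f\circ\gamma$ arise by re-gauging the other weights. Hence Assumption 1 follows from any smoothness bound that is uniform over a gauge-invariant set of those weights, such as a product of norm balls. The function $f$ need not be invariant or convex.

**Theorem 2 (One Optimizer Matches All Lifts).** *Under Assumption 2, Tile Muon with the search rule satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\bar N_\Phi(\nabla f(W_t))\le4C_0\ell^4\left(\sqrt{\frac{(5+\log T)\beta\Delta_0}{T}}+\frac{\rho\sigma}{\sqrt B}\right)$$

*simultaneously for all $(\Phi,\beta,\rho)$ satisfying Assumptions 1 and 3. For each such triple, the table rule satisfies the same bound with*

$$\eta_\tau=\lambda_\tau\sqrt{\frac{\Delta_0}{(5+\log T)\beta T}}.$$

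Stationarity is measured in the competitor's own norm. Indeed, $N_\Phi(\gamma\nabla f(W))$ is its stationarity measure for the same network written in gauge $\gamma$, and $\bar N_\Phi$ averages this over gauges.

Accuracy $\varepsilon$ is reached with

$$\tilde O\!\left(\frac{\beta\Delta_0}{\varepsilon^2}+\frac{\beta\Delta_0\rho^2\sigma^2}{\varepsilon^4}\right)$$

stochastic gradients. Up to logarithms, this is the tuned bound in Theorem 1 of Li et al. (2026) for a method that is given $\Phi$.

The proof is in Appendix C. A tile step lies only in the convex hull of the balls $\gamma\mathcal B_\Phi$, and bounds on an indefinite Hessian do not pass to convex hulls. We show that, for a function bounded below, the descent inequality does pass to the hull with a logarithmic loss.

## 4 Consequences for Existing Methods

### 4.1 The Identity, DFT, DCT and DST

Write $N_M$ for the t-Muon dual norm. Let $H_r$ be the support function of

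$$\Big\{D:\ \|D\|_F\le\sqrt{mK},\quad \|\operatorname{stack}(D)\|_{\rm spec}\le\sqrt K,\quad \max_h\|D_h\|_{\rm spec}\le r\Big\}.$$

Then $H_1=N_I$ is the head-wise norm. At $r=\sqrt K$ the last constraint is redundant, so $H_{\sqrt K}(G)$ depends only on the singular values of $\operatorname{stack}(G)$.

**Proposition 1 (Flat Transforms Erase the Heads).** *For unitary $M$ with $\mu=\max_{k,h}|M_{kh}|$,*

$$\tfrac1{11}H_{1/\mu}\le\bar N_M\le H_{\sqrt K}.$$

*In particular, the unitary DFT and the orthonormal DCT-II and DST-II satisfy $\frac1{16}H_{\sqrt K}\le\bar N_M\le H_{\sqrt K}$.*

Thus, up to a constant, these three transforms induce the same averaged geometry, and it ignores which rows belong to which head. This agrees qualitatively with the 1B-token LLaMA results of Li et al. (2026). There, the three transformed Head variants stay within 0.7% of Muon in perplexity, while the identity improves on it by about 2%.

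### 4.2 Native Tensors

Now take $\mathbb V=\mathbb R^{n_1\times\dots\times n_q}$ and average over $O(n_1)\times\dots\times O(n_q)$. Steepest descent in the tensor spectral norm is NP-hard, and Tensorion substitutes the best unfolding (Bogachev et al., 2026). Call a lift *feasible* if $\mathcal B_\Phi$ lies in the tensor spectral unit ball.

**Theorem 3 (Unfoldings Are Optimal).** *Every feasible lift satisfies, for every $G$,*

$$\bar N_\Phi(G)\le5^q\max_{S\subseteq[q]}\|G_{(S)}\|_{\rm nuc},$$

*where $G_{(S)}$ is the unfolding with row modes $S$. On $\mathbb R^{n\times n\times n}$, every feasible lift has a nonzero gradient on which it obtains only an $O(n^{-1/2})$ fraction of the optimal first-order decrease.*

A single unfolding always obtains the fraction $n^{-1/2}$ (Hu, 2015), so this order is sharp. Both results of this section are proved in Appendix D.

## 5 Discussion and Conclusion

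Under the gauge symmetry of attention, the choice of a tensorization and a transform reduces to the choice of block sizes and their learning rates. The search rule makes this choice automatically. A polynomial advantage in the guarantee would require a geometry that is not a lifted nuclear norm, or a smoothness bound that holds only in special gauges.

## Limitations

The factor $C_0\ell^4$ makes Theorems 1 and 2 asymptotic. They do not predict percent-level differences in perplexity or say which tile shape is best, and we report no experiments. Rotary embeddings reduce the query and key symmetry, so Assumption 1 is an additional condition for those projections. The analysis treats one parameter group and exact polar factors. The search rule needs exact loss values, while the table rule needs tuned step sizes. The competing lift may be chosen in hindsight, but it is fixed over the run.

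## References

- A. Artemev et al. 2026. Exploiting weight-space symmetries for approximating curvature. arXiv:2606.00442.
- S. Ashkboos et al. 2024. SliceGPT: Compress large language models by deleting rows and columns. *ICLR*.
- J. Bergh and J. Löfström. 1976. *Interpolation Spaces*. Springer.
- J. Bernstein and L. Newhouse. 2024. Old optimizer, new norm: An anthology. arXiv:2409.20325.
- V. Bogachev et al. 2026. Tensorion: A tensor-aware generalization of the Muon optimizer. arXiv:2606.25975.
- V. Boreiko et al. 2025. Towards understanding orthogonalization in Muon. Workshop paper.
- U. Haagerup and M. Musat. 2007. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.* 250.
- U. Haagerup and G. Pisier. 1993. Bounded linear operators between C\*-algebras. *Duke Math. J.* 71.
- W. Hoeffding. 1951. A combinatorial central limit theorem. *Ann. Math. Statist.* 22.
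- P. Hoyos and J. Kileel. 2026. Singular value decompositions over \*-algebras with applications to tensor decompositions. arXiv:2610.40450.
- S. Hu. 2015. Relations of the nuclear norms of a tensor and its matrix flattenings. *Linear Algebra Appl.* 478.
- K. Jordan et al. 2024. Muon: An optimizer for hidden layers in neural networks. Blog post.
- M. Junge and Q. Xu. 2008. Noncommutative Burkholder/Rosenthal inequalities II: Applications. *Israel J. Math.* 167.
- A. Khaled et al. 2026. MuonBP: Faster Muon via block-periodic orthogonalization. *ICLR*.
- S. Kwapień and C. Schütt. 1985. Some combinatorial and probabilistic inequalities and their application to Banach space theory. *Studia Math.* 82.
- T. T.-K. Lau and W. Su. 2026. Symmetry-compatible principle for optimizer design. arXiv:2605.18106.
- D. Li, M. Yan, Z. Zhang and S. Tang. 2026. t-Muon: Tensorizing Muon via t-SVD for large language model pre-training. arXiv:2610.24938.
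- F. Lust-Piquard and G. Pisier. 1991. Non commutative Khintchine and Paley inequalities. *Ark. Mat.* 29.
- E. Newman and K. Keegan. 2024. Optimal matrix-mimetic tensor algebras via variable projection. arXiv:2406.06942.
- D. Singh. 2026. The loss does not see the basis, but Adam does. arXiv:2608.05136.
- A. Tang, X. Yang, J. Wang and Z. Lin. 2026. TUON: A tensor-aware optimizer utilizing tensor-SVD and polarization for large language model pretraining. arXiv:2610.35130.
- R. Tomioka and T. Suzuki. 2014. Spectral norm of random tensors. arXiv:1407.1870.
- H. Zhang et al. 2026. When and why grouping attention heads accelerates Muon optimization. arXiv:2605.08933.
- R. Zhang et al. 2026. TEON: Tensorized orthonormalization beyond layer-wise Muon for large language model pre-training. arXiv:2601.23261.

## A A Khintchine Inequality on the Gauge Group

### A.1 Setup

Let $\mathcal W(m,K)$ be the group of block permutation matrices whose $K$ nonzero blocks lie in $O(m)$. A Haar element is given by a uniform permutation $\pi$ and independent Haar matrices $Q_h$. For $e=(k,h)$ and $\alpha=(i,j)$, define

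$$\delta_e=\mathbf 1\{\pi(h)=k\},\qquad \xi_{e\alpha}=\sqrt m\,\delta_e(Q_h)_{ij}.$$

The $\xi_{e\alpha}$ are orthogonal, with $\mathbb E\xi_{e\alpha}^2=1/K$. Let $\mathcal E$ be their span, and let $\mathcal E_e$ be the span for fixed $e$. The *test pairs* are the following pairs of *test spaces*.

| | row side | column side |
|---|---|---|
| global | $(\mathcal E,\ \mathbb R1)$ | $(\mathbb R1,\ \mathcal E)$ |
| local at $e$ | $(\mathcal E_e,\ \mathbb R\delta_e)$ | $(\mathbb R\delta_e,\ \mathcal E_e)$ |

We work with a product $\Gamma=\prod_j\mathcal W(m_j,K_j)$ acting on $\bigotimes_j\mathbb R^{m_jK_j}$, a space of dimension $d$. Its test spaces and test pairs are tensor products of those of the factors. The entries $\gamma_{xy}$ are orthogonal, with $\mathbb E\gamma_{xy}^2=1/d$. Let $\Pi$ be the orthogonal projection onto their span, and call a matrix-valued function $X$ *linear* if $\Pi X=X$.

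For a bounded matrix-valued function $F$, define

$$[F]=\sup\big|\mathbb E\,\varphi^*F\psi\big|.$$

The supremum runs over all test pairs and all vector-valued $\varphi,\psi$ of unit $L_2$ norm whose coordinates lie in the respective spaces. Products of paired test functions are linear. Therefore

$$[F]=[\Pi F]=[F^*]\le\sup_\gamma\|F(\gamma)\|_{\rm spec}.\tag{1}$$

A *cut* $S$ assigns to each factor a side and a scope (global or local). Write $\Pi F=\sum\gamma_{xy}F_{xy}$. In the orthonormal bases built from $\sqrt K\xi_{e\alpha}$, $\sqrt K\delta_e$ and $1$, the form $\mathbb E\,\varphi^*F\psi$ has the block matrix

$$c_S\,(F_{xy}),\qquad c_S=\prod_{j\text{ global}}(m_jK_j)^{-1/2}\prod_{j\text{ local}}m_j^{-1/2}.\tag{2}$$

Here the pair $(x_j,y_j)$ indexes block rows or block columns according to the side of factor $j$. For a local factor, it is restricted to the chosen block $e$. Thus $[F]$ is the largest spectral norm of the matrices (2), and $[\cdot]$ is a norm on linear functions.

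For a tensor $D$, fix a block label in each local factor and unfold the remaining indices according to their sides. Let $\|D\|_S$ be the largest spectral norm of the resulting matrices. Its dual $\|D\|_{S,*}$ is the sum of their nuclear norms.

Finally, put $\kappa=\prod_j\kappa_j$, where $\kappa_j=5$ if $K_j=1$ and $\kappa_j=11$ otherwise.

### A.2 Auxiliary Lemmas

**Lemma 1 (Multiplication Bound).** *If $X$ is linear and the coordinates of $\psi$ lie in one test space, then $\mathbb E|X\psi|^2\le\kappa[X]^2\,\mathbb E|\psi|^2$.*

*Proof.* First consider one factor. Write $X=\sum\xi_{e\alpha}Y_{e\alpha}$, and normalize so that $[X]=\mathbb E|\psi|^2=1$. By (2),

$$\sum_{e,\alpha}Y_{e\alpha}^*Y_{e\alpha}\preceq KI,\qquad\sum_\alpha Y_{e\alpha}^*Y_{e\alpha}\preceq I\quad\text{for each }e.$$

The same bounds hold for the sums of $Y_{e\alpha}Y_{e\alpha}^*$. Also, $\mathbb E\delta_e\delta_{e'}\le2/K^2$ for $e\ne e'$.

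If $\psi$ is constant, then $\mathbb E|X\psi|^2\le1$. If $\psi=\delta_ew$, then $|w|^2=K$, and orthogonality gives

$$\mathbb E|X\psi|^2=\sum_{e',\alpha}\mathbb E[\delta_e\delta_{e'}]\,|Y_{e'\alpha}w|^2\le1+2.$$

It remains to treat $\psi=\sum\xi_{e\alpha}w_{e\alpha}$, where $\sum|w_{e\alpha}|^2=K$. Put $z_e=\sum_\alpha Y_{e\alpha}w_{e\alpha}$. Then $X\psi=U_1+U_2+U_3$, where

$$\begin{aligned}
U_1&=\sum_{e\ne e'}\sum_{\alpha,\alpha'}\xi_{e\alpha}\xi_{e'\alpha'}Y_{e\alpha}w_{e'\alpha'},\\
U_2&=\sum_e\sum_{\alpha,\alpha'}(\xi_{e\alpha}\xi_{e\alpha'}-\delta_e\mathbf 1_{\alpha=\alpha'})Y_{e\alpha}w_{e\alpha'},\\
U_3&=\sum_e\delta_ez_e.
\end{aligned}$$

Each nonzero term of $U_1$ is odd in two of the $Q_h$, whereas $U_2$ and $U_3$ are even in all of them. Moreover, $\mathbb E[U_2\mid\pi]=0$. Hence the three parts are orthogonal.

The products in $U_1$ are orthogonal for distinct unordered pairs of indices. Thus

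$$\mathbb E|U_1|^2\le\frac4{K^2}\sum|Y_{e\alpha}w_{e'\alpha'}|^2\le4.$$

For $m\ge2$, the representation $Q\otimes Q$ splits into its trivial, traceless symmetric and antisymmetric parts. The last two are inequivalent, nontrivial and absolutely irreducible, with dimensions at least $m^2/4$. Schur orthogonality gives

$$\operatorname{Var}\Big(m\sum c_{\alpha\alpha'}Q_\alpha Q_{\alpha'}\Big)\le4\sum|c_{\alpha\alpha'}|^2.$$

For $m=1$ this variance is zero. The summands of $U_2$ are orthogonal across $e$, so

$$\mathbb E|U_2|^2\le\frac4K\sum|Y_{e\alpha}w_{e\alpha'}|^2\le4.$$

The bounds on $\sum YY^*$ give $|\sum_ez_e|\le K$ and $\sum_e|z_e|^2\le K$. Hence $|\mathbb EU_3|\le1$. The variance formula for permutation sums (Hoeffding, 1951) gives $\operatorname{Var}U_3\le\frac1{K-1}\sum_e|z_e|^2\le2$.

The total is at most $11$. If $K=1$, then $U_1$ and $\operatorname{Var}U_3$ vanish, and the total is at most $5$.

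For several factors, expand $X$ in the variables of the first factor. Regard each coefficient as the operator of multiplication on the finite-dimensional test space of the other factors. The one-factor bound reduces the claim to row and column concatenations of these operators. Each concatenation is multiplication by a linear function of the remaining factors, and its matrices (2) are among those of $X$. Induction completes the proof. ∎

**Lemma 2 (Khintchine Inequality).** *For linear $X$ and $Z$,*

$$\mathbb E\langle X,Z\rangle\le\kappa\,[X]\,\mathbb E\|Z\|_{\rm nuc}.$$

*Proof.* Let $X$ attain the maximum $A$ of $\mathbb E\langle X,Z\rangle$ over linear functions with $[X]\le1$. Write $X=X_0+X_1$, where $X_0$ clips the singular values of $X$ at $\kappa/2$.

Since $(\varsigma-\kappa/2)_+\le\varsigma^2/(2\kappa)$ for $\varsigma\ge0$, we have pointwise

$$|\varphi^*X_1\psi|\le\frac{|X^*\varphi|\,|X\psi|}{2\kappa}.$$

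Cauchy–Schwarz, Lemma 1 and (1) give $[\Pi X_1]\le\frac12$. As $Z$ is linear,

$$A=\mathbb E\langle X_0,Z\rangle+\mathbb E\langle\Pi X_1,Z\rangle\le\tfrac\kappa2\,\mathbb E\|Z\|_{\rm nuc}+\tfrac12A.$$

Rearranging proves the lemma. ∎

**Lemma 3 (Comparison).** *For every lift and all tensors $G,G',D$,*

$$\bar N_\Phi(G)\,\langle D,G'\rangle\le\kappa\,\max_S\big(\|G\|_{S,*}\|D\|_S\big)\,\bar N_\Phi(G').$$

*Proof.* Let $F(\gamma)=\operatorname{Orth}(\Phi\gamma G)$, so that $[F]\le1$. Write $\Pi F=\sum\gamma_{xy}F_{xy}$, and define

$$P_x=\sum_yG_yF_{xy},\qquad X=\sum_{x,y}\gamma_{xy}D_yP_x .$$

Let $\Phi_x$ be the image of the $x$-th basis tensor. Orthogonality of the $\gamma_{xy}$ gives

$$\bar N_\Phi(G)=\mathbb E\langle F,\Phi\gamma G\rangle=\frac1d\sum_x\langle P_x,\Phi_x\rangle,$$

and likewise $\mathbb E\langle X,\Phi\gamma G'\rangle=\langle D,G'\rangle\bar N_\Phi(G)$. By Lemma 2, it suffices to bound $[X]$.

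Fix a cut $S$. For each choice of local block labels of $y$, expand the corresponding unfolding of $G$ by its SVD. A term $\varsigma uv^\top$ contracts the $y$-indices of a matrix (2) with the unit vector $u$ on the left and the unit vector $v$ on the right. It therefore contributes a matrix of norm at most $\varsigma$.

Summing over terms and labels shows that the block matrix $c_S(P_x)$ has norm at most $\|G\|_{S,*}$. Each matrix (2) for $X$ is the Kronecker product of such a matrix with an unfolding of $D$. Its norm is thus at most $\|G\|_{S,*}\|D\|_S$. ∎

## B Proof of Theorem 1

Here $\Gamma=\mathcal W(m,K)\times O(n)$ and $\kappa=55$. The cuts give four norms:

$$\begin{aligned}
\|D\|_{(0)}&=\|D\|_F,&\|D\|_{(1)}&=\max_h\|D_h\|_F,\\
\|D\|_{(2)}&=\|\operatorname{stack}(D)\|_{\rm spec},&\|D\|_{(3)}&=\max_h\|D_h\|_{\rm spec}.
\end{aligned}$$

For $s=(s_1,s_2,s_3)$, with the convention $s_0=1$, let $L_s$ be the support function of

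$$\mathcal C_s=\{D:\|D\|_{(i)}\le s_i^{-1/2}\text{ for }i=0,1,2,3\}.$$

The *size* $s(G)$ of a nonzero tensor lists its number of nonzero heads, the rank of $\operatorname{stack}(G)$, and $\sum_h\operatorname{rank}G_h$. Cauchy–Schwarz gives $\|G\|_{(i),*}\le\sqrt{s_i(G)}\,\|G\|_F$. Lemma 3 therefore implies

$$\bar N_\Phi(G)\,L_{s(G)}(G')\le55\,\|G\|_F\,\bar N_\Phi(G')\qquad\text{for all }G'.\tag{3}$$

### B.1 Auxiliary Lemmas

**Lemma 4 (Decomposition).** *Every $G$ is a sum of at most $\ell^3$ nonzero tensors $A$, each satisfying $\|A\|_F\le2\ell\,L_{s(A)}(G)$.*

*Proof.* We use three types of orthogonal projections on $\mathbb V$, each with a cost.

1. Keep a set of heads. The cost is their number.
2. Multiply all slices on the right by one projection. The cost is its rank.
3. Multiply each slice on the left by its own projection. The cost is the sum of the ranks.

Projections of different types commute. Each type is closed under joins (projection onto the sum of the ranges), and cost is subadditive under joins.

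Fix $t\in\{0,\dots,\ell-1\}^3$, and write $2^t=(2^{t_1},2^{t_2},2^{t_3})$. By duality for an intersection of norm balls, $G=\sum_{i=0}^3G^i$ with

$$L_{2^t}(G)=\|G^0\|_F+\sum_{i=1}^32^{-t_i/2}\|G^i\|_{(i),*}.$$

For $i\ge1$, the norm $\|G^i\|_{(i),*}$ is a sum of head norms or of singular values. Let $P_i^t$ be a projection of type $i$ onto the largest $2^{t_i}-1$ of these terms. Each remaining term is at most $2^{-t_i}\|G^i\|_{(i),*}$. Hence $\|(I-P_i^t)G^i\|_F\le2^{-t_i/2}\|G^i\|_{(i),*}$, and

$$\Big\|\prod_{i=1}^3(I-P_i^t)\,G\Big\|_F\le L_{2^t}(G).\tag{4}$$

For $j<\ell$, let $R_i(j)$ be the join of all $P_i^t$ with $t_i\le j$. Put $R_i(\ell)=I$. These projections increase from $R_i(0)=0$, and $R_i(j)$ has cost at most $2\ell^22^j$. Define

$$A_t=\prod_{i=1}^3\big(R_i(t_i+1)-R_i(t_i)\big)G .$$

Then $\sum_tA_t=G$, and (4) gives $\|A_t\|_F\le L_{2^t}(G)$. If $A_t\ne0$, then $s_i(A_t)\le4\ell^22^{t_i}$. Thus $\mathcal C_{2^t}\subseteq2\ell\,\mathcal C_{s(A_t)}$, which proves the claim. ∎

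**Lemma 5 (Realization by a Tiling).** *If $s$ is the size of a nonzero tensor, there are a shape $\tau$ and a number $\nu>0$ with*

$$\nu N_\tau\le L_s\le880\,\nu\bar N_\tau .$$

*Proof.* Every size satisfies

$$s_1\le K,\qquad s_2\le n,\qquad s_1\le s_3\le ms_1,\qquad s_2\le s_3\le s_1s_2.$$

So we obtain a shape $(p,a,b)$ by rounding $(Ks_2/s_3,\ s_3/s_1,\ s_2)$ down to powers of two. Put $J=Kmn/(pab)$ and $\nu=(Js_2)^{-1/2}$. There are between $J/8$ and $J$ complete tiles, and each head meets at most $Jp/K$ of them.

Let $D\in\mathcal B_{\Phi_\tau}$, so that each tile has spectral norm at most one. Summing over tiles gives

$$\|D\|_{(0)}^2\le Jb,\quad\|D\|_{(1)}^2\le\frac{Jpa}K,\quad\|D\|_{(2)}^2\le J,\quad\|D\|_{(3)}^2\le\frac{Jp}K.$$

Hence $\nu D\in\mathcal C_s$, which proves the first inequality.

For the second, let $\Theta$ extract one tile, take $D\in\mathcal C_s$, and set $X=\Theta\gamma D$. Each matrix (2) for $X$ is $c_S$ times a Kronecker product of three matrices:

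- An unfolding of $D$.
- A concatenation of coordinate column vectors, of which there are $pa$ in a global cut and at most $a$ in a local cut. Its norm is the square root of their number if the first factor is on the row side, and at most $1$ otherwise.
- A concatenation of $b$ coordinate row vectors. Its norm is $\sqrt b$ if the second factor is on the column side, and $1$ otherwise.

The unfolding contributes a Frobenius norm when the two sides agree and a spectral norm when they differ. The squared norms for global and local cuts are therefore at most

$$\frac1J\max\Big(\frac1b,\frac1{pa},\frac1{s_2}\Big)\qquad\text{and}\qquad\frac K{pJ}\max\Big(\frac1{bs_1},\frac1{as_1},\frac1{s_3}\Big),$$

respectively. Our rounding gives

$$b\ge\frac{s_2}2,\qquad pa\ge\frac{s_2}4,\qquad\frac Kp\le\frac{2s_3}{s_2},\qquad s_1\min(a,b)\ge\frac{s_3}2.$$

Hence $[X]\le2\nu$.

Finally, $\mathbb E\langle X,\Theta\gamma G\rangle=\langle D,G\rangle/J$. All tiles of $\gamma G$ have the same law, so $\mathbb E\|\Theta\gamma G\|_{\rm nuc}\le8\bar N_\tau(G)/J$. Lemma 2 gives $\langle D,G\rangle\le55\cdot2\nu\cdot8\bar N_\tau(G)$. ∎

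### B.2 Proof of the Theorem

Averaging $\lambda_\tau N_\tau\le\bar N_\Phi$ over $\Gamma$ gives the lower bound.

For the upper bound, let $A$ be a piece from Lemma 4, put $s=s(A)$, and take $\tau,\nu$ from Lemma 5. Set $c=\bar N_\Phi(A)/(55\|A\|_F)$. By (3),

$$c\nu N_\tau\le cL_s\le\bar N_\Phi,$$

so $\lambda_\tau\ge c\nu$. Consequently,

$$\bar N_\Phi(A)=55c\|A\|_F\le110\,\ell c\,L_s(G)\le96800\,\ell\,\lambda_\tau\bar N_\tau(G).$$

The triangle inequality over at most $\ell^3$ pieces completes the proof. ∎

## C Proof of the Convergence Guarantee

### C.1 Auxiliary Lemma

The next proof adapts the classical heat-kernel argument that a bounded Laplacian gives a log-Lipschitz gradient.

**Lemma 6 (Descent in a Convex Hull).** *Let $f\ge f^\star$ have a Lipschitz gradient. Suppose that $x\mapsto f(W+xX)$ has a $\beta$-Lipschitz derivative for every $W$ and every $X\in\mathcal X$. Then, for $D\in\operatorname{conv}\mathcal X$, $\eta>0$ and $T\ge1$,*

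$$f(W-\eta D)\le f(W)-\eta\langle\nabla f(W),D\rangle+(5+\log T)\beta\eta^2+\frac{f(W)-f^\star}{2T}.$$

*Proof.* Assume $f^\star=0$, and write $D=\sum p_jX_j$ as a convex combination. One-dimensional smoothness and nonnegativity give $|\partial_{X_j}f|\le\sqrt{2\beta f}$. Averaging over $j$ and then integrating along $D$ gives

$$|\partial_Df|\le\sqrt{2\beta f},\qquad f(W+xD)\le2f(W)+\beta x^2.\tag{5}$$

Let $\Sigma=\sum p_jX_j\otimes X_j$, and let $P_t$ be convolution with $\mathcal N(0,t\Sigma)$. Adding the independent Gaussian vectors $\sqrt{tp_j}\,z_jX_j$ one at a time shows that

$$|P_tf-f|\le\beta t/2.\tag{6}$$

Since $\Sigma\succeq D\otimes D$, this Gaussian is the sum of $\sqrt t\,zD$, with $z$ standard normal, and an independent Gaussian. The first and second derivatives of $P_tu$ along $D$ are therefore obtained by inserting the weights $z/\sqrt t$ and $(z^2-1)/t$ in the expectation.

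Put $g_t(x)=P_tf(W+xD)$. Taking $u=P_tf-f$ and using (6), we obtain

$$|g_{2t}'-g_t'|\le\beta\sqrt t/2,\qquad|g_{2t}''-g_t''|\le\beta.\tag{7}$$

Summing the first bound over $t=\eta^2/2,\eta^2/4,\dots$ gives $|g_{\eta^2}'(0)-g_0'(0)|\le2\beta\eta$.

Let $k=\lceil\log_2T\rceil$ and $\theta=2^k\eta^2$. Apply the first-derivative formula to $u=\partial_Df$. Cauchy–Schwarz, (5) and (6) give, for $|x|\le\eta$,

$$|g_\theta''(x)|\le\sqrt{\frac{2\beta g_\theta(x)}\theta}\le\beta+\frac{g_\theta(x)}{2\theta}\le2\beta+\frac{f(W)}\theta .$$

By the second bound in (7), $|g_{\eta^2}''|\le(k+2)\beta+f(W)/(T\eta^2)$ on $[-\eta,\eta]$.

Apply Taylor's theorem to $g_{\eta^2}$, and use (6) at both endpoints. The total error is at most $(4+k/2)\beta\eta^2+f(W)/(2T)$. Since $4+k/2\le5+\log T$, the lemma follows. ∎

### C.2 Proof of Theorem 2

Fix $(\Phi,\beta,\rho)$ and $\eta>0$. For the gauge $\gamma$ drawn at step $t$, define the seminorm

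$$\Lambda_\gamma(G)=\max_\tau\lambda_\tau N_\tau(\gamma G).$$

The definition of $\lambda_\tau$ and Theorem 1 give

$$\Lambda_\gamma\le\bar N_\Phi\le\rho\|\cdot\|_F,\qquad\mathbb E_\gamma\Lambda_\gamma\ge\frac{\bar N_\Phi}{C_0\ell^4}.\tag{8}$$

Choose $\tau$ attaining $\Lambda_\gamma(G_t)$, and set $D=\lambda_\tau D_\tau$. For every $G$,

$$\langle G,D\rangle\le\Lambda_\gamma(G)\le\max_{\gamma'\in\Gamma}N_\Phi(\gamma'G).$$

By separation, $D$ lies in the convex hull of the compact set $\mathcal X=\bigcup_{\gamma'}\gamma'\mathcal B_\Phi$. By Assumption 1, Lemma 6 applies to $\mathcal X$. Since $\langle G_t,D\rangle=\Lambda_\gamma(G_t)$, we also have

$$\langle\nabla f(W_t),D\rangle\ge\Lambda_\gamma(\nabla f(W_t))-2\rho\|G_t-\nabla f(W_t)\|_F .$$

Both the search rule and the table rule with $\eta_\tau=\eta\lambda_\tau$ satisfy $f(W_{t+1})\le f(W_t-\eta D)$. Put $F_t=\mathbb Ef(W_t)-f^\star$ and $r=1+\frac1{2T}$. Lemma 6 and (8) give

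$$F_{t+1}\le rF_t-\frac{\eta}{C_0\ell^4}\,\mathbb E\bar N_\Phi(\nabla f(W_t))+\frac{2\eta\rho\sigma}{\sqrt B}+(5+\log T)\beta\eta^2 .$$

Multiply by $r^{-t-1}\in[\frac12,1]$ and sum over $t<T$. This yields

$$\frac1T\sum_{t<T}\mathbb E\bar N_\Phi(\nabla f(W_t))\le2C_0\ell^4\Big(\frac{\Delta_0}{\eta T}+(5+\log T)\beta\eta+\frac{2\rho\sigma}{\sqrt B}\Big).$$

Optimizing $\eta$ proves the bound. The search rule does not depend on $\Phi$ or $\eta$, so its bound holds for all lifts simultaneously. ∎

## D Proofs for Section 4

*Proof of Proposition 1.* Suppose that all transformed slices of a tensor have spectral norm at most one. Then its Frobenius norm is at most $\sqrt{mK}$, and its stack has spectral norm at most $\sqrt K$. Inverting $M$ and taking real parts preserve both bounds. Thus $N_M\le H_{\sqrt K}$, and averaging gives the upper bound.

The column rotation does not affect $N_M$, so for the lower bound we average over $\mathcal W(m,K)$ alone. Let $D$ belong to the set defining $H_{1/\mu}$. Let $X_r$ and $Z_r$ be the $r$-th transformed slices of $\gamma D$ and $\gamma G$. For $e=(k,h)$ and $\alpha=(i,j)$, the coefficient of $\xi_{e\alpha}$ in $X_r$ is

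$$Y_{e\alpha}=M_{rk}E_{ij}D_h/\sqrt m,$$

where $E_{ij}$ is a matrix unit. Therefore

$$\sum_\alpha Y_{e\alpha}^*Y_{e\alpha}=|M_{rk}|^2D_h^\top D_h,\qquad\sum_\alpha Y_{e\alpha}Y_{e\alpha}^*=|M_{rk}|^2\frac{\|D_h\|_F^2}mI.$$

Both matrices are at most $I$, and their sums over $e$ are at most $KI$. Hence $[X_r]\le1$. Unitarity of $M$ and Lemma 2 give

$$\langle D,G\rangle=\sum_r\mathbb E\langle X_r,Z_r\rangle\le11\,\bar N_M(G).$$

The three named transforms have $\mu\le\sqrt{2/K}$. For them, $H_{1/\mu}\ge H_{\sqrt K}/\sqrt2$, and $11\sqrt2<16$. ∎

*Proof of Theorem 3.* Here every $K_j=1$, so $\kappa=5^q$ and the cuts are the unfoldings. Apply Lemma 3 with $D=G'$ a unit rank-one tensor. All its unfoldings have spectral norm one, and feasibility gives $\bar N_\Phi(G')\le1$. This proves the first claim.

A Gaussian $n\times n\times n$ tensor has Frobenius norm $\Theta(n^{3/2})$ and spectral norm $O(\sqrt n)$ with positive probability (Tomioka and Suzuki, 2014). So there is a $G$ with $\|G\|_F=1$ and spectral norm $O(1/n)$. By duality, its tensor nuclear norm, which is the optimal first-order decrease, is $\Omega(n)$.

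Every unfolding of $G$ has rank at most $n$, and hence nuclear norm at most $\sqrt n$. By the first claim, some rotation satisfies $N_\Phi(\gamma G)\le125\sqrt n$. Rotation preserves the tensor nuclear norm, so $\gamma G$ is the required gradient. ∎
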